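# Global Optimization of Stochastic Neighbor Embedding in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic neighbor embedding (SNE) is a motivating example for non-convex composition optimization. The convergence theory for that class only promises a stationary point, and for SNE the embedding that puts all points at one location is already stationary. This paper gives a global guarantee. For any affinity matrix on $n$ points and any fixed target dimension $d$, we compute an embedding whose expected loss per point exceeds the global optimum by at most $(d+1)\log\log n+O(1)$. The running time is nearly linear in the number of nonzero affinities. The trivial error is $\log n$, and we know of no earlier polynomial-time algorithm with error $o(\log n)$. We also show that the choice of output kernel is decisive. For the Student kernel of t-SNE, it is NP-hard to achieve error $c\log n$, even when each point has a bounded number of neighbors.

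## 1 Introduction

Our subject is the SNE problem of Hinton and Roweis [2],

$$
\min_{x_1,\dots,x_n\in\mathbb R^d}\ f(x)=\frac1n\sum_{t=1}^n\sum_{i\ne t}p_{i|t}\log\frac{p_{i|t}}{q_{i|t}},\qquad q_{i|t}=\frac{\exp(-\|x_t-x_i\|^2)}{\sum_{j\ne t}\exp(-\|x_t-x_j\|^2)}. \tag{1}
$$

The input $P=(p_{i|t})$ is a row-stochastic matrix with zero diagonal. It is usually computed from high-dimensional data by a Gaussian kernel and then truncated to a few neighbors per point. We allow any $P$. The dimension $d$ is fixed, typically $2$ or $3$, and $f^*$ denotes the infimum.

The normalizers in (1) are finite sums inside a finite sum of logarithms. Liu, Liu and Tao [1] therefore treated SNE as a composition problem $\frac1n\sum_iF_i(\frac1n\sum_jG_j(x))$, and made it the main application of their variance reduced method SCVR. Under smoothness assumptions, SCVR reaches $\mathbb E\|\nabla f(x)\|^2\le\varepsilon$ with $O(n+n^{4/5}/\varepsilon)$ queries. Recursive estimators later lowered the exponent to $1/2$ [5]. Two difficulties remain whatever the exponent is.

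- **A small gradient says nothing about the embedding.** The point $x=0$ is stationary for every $P$. If $P$ is a perfect matching, then $f(0)=\log(n-1)$ and $f^*=0$. Can a polynomial-time method get close to $f^*$ on every input?
- **Queries are expensive.** One query to $G_j$ evaluates $n$ kernel entries, so one snapshot of the inner function costs $n^2$ operations even if $P$ is sparse. Can the whole optimization cost little more than reading the input?

We answer both questions affirmatively.

| Method | Guarantee | Cost |
|---|---|---|
| SCVR [1] | $\varepsilon$-stationary point | $O(n+n^{4/5}/\varepsilon)$ queries |
| Recursive variance reduction [5] | $\varepsilon$-stationary point | $O(n+n^{1/2}/\varepsilon)$ queries |
| Output $x=0$ | stationary point, $f-f^*\le\log n$ | none |
| Algorithm 1 | $\mathbb Ef-f^*\le(d+1)\log\log n+O(1)$ | $\tilde O(\mathrm{nnz}(P))$ operations |

*Table 1: Guarantees for (1). Here $\mathrm{nnz}$ counts nonzero entries and $\tilde O$ hides powers of $\log n$.*

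### 1.1 Results

**Theorem 1.** *Fix $d\ge1$. For every $P$, Algorithm 1 uses $\tilde O(\mathrm{nnz}(P))$ operations and returns $x_1,\dots,x_n\in\mathbb R^d$ with*

$$\mathbb E f(x)\le f^*+(d+1)\log\log n+C,$$

*where $C$ depends only on $d$.*

No clusterability, smoothness constant or aspect ratio enters the bound. The output is a $(1+o(1))$-approximation whenever $f^*/\log\log n\to\infty$.

The composition form in [1, Appendix B] also covers other output kernels, in particular the kernel $(1+\|x_t-x_i\|^2)^{-1}$ of t-SNE [3]. Let $f_{\rm row}$ be (1) with this kernel and $d=2$. For symmetric $P$, let $f_{\rm joint}=\mathrm{KL}(P/n\,\|\,Q)$ be the usual t-SNE loss, in which $Q$ is the kernel normalized over all ordered pairs $t\neq i$. The chain rule gives $0\le f_{\rm row}\le f_{\rm joint}$.

**Theorem 2.** *There are absolute constants $c>0$ and $\Delta_0$ for which the following problem is NP-hard. Given a symmetric $P$ with at most $\Delta_0$ nonzero entries per row, and a number $\alpha$, distinguish*

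$$\inf f_{\rm joint}\le\alpha\qquad\text{from}\qquad\inf f_{\rm row}\ge\alpha+c\log n .$$

Both losses are at most $\log n$ at $x=0$. So unless $\mathrm P=\mathrm{NP}$, the worst-case additive error of the collapsed embedding is optimal for t-SNE up to a constant factor.

### 1.2 Our Technique

- **A convex relaxation.** Averaging the Gaussian kernel over a random projection to $\mathbb R^d$ gives the kernel $(1+\|\cdot\|^2)^{-d/2}$. We keep the quadratic attraction of SNE, use this kernel for the repulsion, and remove the limit on the dimension. The resulting problem is convex in the Gram matrix and is easy to round.
- **Uniformization.** The harder direction is to bound the relaxed optimum by the SNE optimum. The normalizer in (1) omits $j=t$, so a good embedding may use very different length scales in different places, and its attraction energy may be arbitrarily large. We map any such embedding to one with a single scale and $d$-dimensional volume growth.
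- **A slowly moving estimate of the inner function.** We solve the relaxation by matrix multiplicative weights, sampling $O(\log n)$ inner terms per point in each round. The estimates of the normalizers change slowly. Each gradient is then dominated by a small multiple of the sum of the earlier ones, and $O(\log^3n)$ rounds suffice.

### 1.3 Related work

The composition methods of [1, 4, 5] guarantee stationarity on non-convex problems. Tracking the inner function by an auxiliary variable goes back at least to Wang, Fang and Liu [4].

Shaham and Steinerberger [6] show that global minimizers of SNE separate well-separated clusters. The papers [7, 8] prove cluster recovery for t-SNE dynamics on clusterable inputs, and [9] studies the abundance of critical points of t-SNE. Tree codes speed up each gradient step [10]. None of these bounds the optimality gap on general inputs. The closest approximation algorithms concern another objective, multidimensional scaling, and take time exponential [11] or quasi-polynomial [12] in the aspect ratio.

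Several of our ingredients have precedents.

- Globerson and Roweis [13] relax similarity embedding to a semidefinite program. Rounding by random projection was used for graph layout in [14, 15].
- Lemma 2 is modelled on Lee's uniformization of sphere packings [16], which produces a weighted path metric. We need a Euclidean metric, and we build one from well-separated pairs [17]. The bound (6) is a version of a known estimate for such pairs.
- Sketched matrix multiplicative weights is due to Arora and Kale [18]. Our first round is the resistance embedding of [19]. Preconditioning SNE by the attraction Laplacian was proposed in [20].
- The sampler uses the hash functions of [21], in the spirit of fast density estimation for smooth kernels [22].

## 2 Preliminaries

Logarithms are natural. The letter $C$ denotes constants that depend only on $d$ and may change from line to line. We assume that $n$ is large in terms of $d$, since otherwise $x=0$ suffices. We count real arithmetic operations, including elementary functions, rounding, and draws of uniform, Gaussian and Poisson variables. The external results that we use are stated in Appendix A.

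A *configuration* is a matrix $u$ with rows $u_1,\dots,u_n$ and any number of columns. Write $D_{tj}(u)=\|u_t-u_j\|^2$. Let $H\ge0$ be the mean entropy of the rows of $P$. Then $f=\ell-H$, where

$$
\ell(x)=\frac1n\sum_{t,i}p_{i|t}D_{ti}(x)+\frac1n\sum_t\log\sum_{j\ne t}e^{-D_{tj}(x)} .
$$

Put $\ell^*=f^*+H$. With $\mathbf e_t$ the standard basis vectors, define

$$
\Lambda=\frac1n\sum_{t,i}p_{i|t}(\mathbf e_t-\mathbf e_i)(\mathbf e_t-\mathbf e_i)^{\mathsf T}+n^{-3}I,\qquad \mathcal E(u)=\operatorname{tr}(u^{\mathsf T}\Lambda u),\qquad a_{tj}=\Lambda^{-1/2}(\mathbf e_t-\mathbf e_j).
$$

The *energy* $\mathcal E(u)$ is the attraction term of $\ell$ plus $n^{-3}\sum_t\|u_t\|^2$. The matrix $\Lambda$ is symmetric and diagonally dominant, and $n^{-3}I\preceq\Lambda\preceq3I$. For matrices, $\|\cdot\|$ is the operator norm and $\langle\cdot,\cdot\rangle$ is the trace inner product.

## 3 Convex relaxation for the SNE composition problem

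Define a kernel, an inner function and a relaxed objective by

$$
\kappa(D)=(1+D)^{-d/2},\qquad G_t(u)=\sum_{j=1}^n\kappa(D_{tj}(u)),\qquad S(u)=\frac1n\sum_t\log G_t(u).
$$

The sum includes $j=t$, so $1\le G_t\le n$ and $0\le S\le\log n$. Appending columns to $u$ does not increase any $G_t$. The relaxation is

$$S^*=\inf\{S(u):\mathcal E(u)\le1\}.$$

**Lemma 1.** *Let $u,u'$ be configurations.*

*(a) For $\lambda\ge1$, we have $S(u/\sqrt\lambda)\le S(u)+\frac d2\log\lambda$.*

*(b) For every $t$,*
$$\log G_t(u)-\log G_t(u')\le\frac d{2G_t(u)}\sum_j\frac{\kappa(D_{tj}(u))}{1+D_{tj}(u)}\,D_{tj}(u').$$

*(c) If $\Gamma$ is a standard Gaussian matrix with $d$ columns, then $\mathbb E\,\ell(u\Gamma/\sqrt2)\le\frac d2\mathcal E(u)+S(u)$.*

The next lemma removes the varying length scales.

**Lemma 2.** *Let $x_1,\dots,x_n\in\mathbb R^d$, let $r_t=\min_{j\ne t}\|x_t-x_j\|$, and let $Y=\{\lfloor x_t\rfloor:t\in[n]\}\subset\mathbb Z^d$. There is a map $\phi$ from $\mathbb R^d$ to a Euclidean space with the following properties.*

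*(i) For all $z,z'$, we have $\|\phi(z)\|\le Cn$ and $\|\phi(z)-\phi(z')\|^2\le C\log n\,\|z-z'\|^2$.*

*(ii) The numbers $\omega_t=\sup\{\|\phi(z)-\phi(x_t)\|:\|z-x_t\|\le r_t\}$ satisfy $\sum_t\omega_t^2\le Cn\log n$.*

*(iii) Every ball of radius $\varrho$ contains $\phi(y)$ for at most $1+C\varrho^d$ points $y\in Y$.*

**Theorem 3.** *For every $P$,*
$$\ell^*-\tfrac d2\ \le\ S^*\ \le\ \ell^*+\big(1+\tfrac d2\big)\log\log n+C.$$

The lemmas are proved in Section 6 and the theorems in Section 7.

## 4 Stochastic composition method for the relaxation

Each round of the method appends a block of columns to $u$. The method also maintains a sparse Laplacian $W$ of sampled repulsions and an upper estimate $\hat G_t$ of each inner function. The parameters are

$$
b=\lceil100\log n\rceil,\qquad\gamma=\frac1{300\log n},\qquad T=\left\lceil\frac{\log n\cdot\log(16n^2)}{\log(1+\gamma)}\right\rceil=O(\log^3n).
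$$

**Algorithm 1.**

1. Let $u^0$ have no columns. Set $W_0=0$ and $\hat G^1_t=16n^2$ for all $t$.
2. For $k=1,\dots,T$:
   - Append $v^k=\mathrm{Block}(W_{k-1})$ to $u^{k-1}$, giving $u^k$.
   - Draw counts $(N^k_{tj})=\mathrm{Sample}(u^k,\hat G^k)$.
   - Set
   $$W_k=W_{k-1}+\frac1{nbT}\sum_{t,j}\frac{N^k_{tj}}{1+D_{tj}(u^k)}(\mathbf e_t-\mathbf e_j)(\mathbf e_t-\mathbf e_j)^{\mathsf T}.$$
   - For each $t$, set $\hat G_t^{k+1}=\hat G_t^k/(1+\gamma)$ if $\sum_jN^k_{tj}\le b/2$. Otherwise set $\hat G_t^{k+1}=\hat G_t^k$.
3. Output $x=u^T\Gamma/\sqrt2$, where $u^T$ is the final configuration and $\Gamma$ is a fresh standard Gaussian matrix with $d$ columns.

### 4.1 Bounds for the two estimators

**Lemma 3.** *Given a Laplacian $W$, the procedure $\mathrm{Block}(W)$ uses $\tilde O(\mathrm{nnz}(P)+\mathrm{nnz}(W))$ operations and returns $v\in\mathbb R^{n\times b}$ with $\mathcal E(v)\le1/T$. Let $M=\Lambda^{-1/2}W\Lambda^{-1/2}$. If $\|M\|\le83\log n$, then with probability at least $1-n^{-2}$,*

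$$
D_{tj}(v)\ge\frac{a_{tj}^{\mathsf T}e^Ma_{tj}}{8T\operatorname{tr}e^M}\qquad\text{for all }t,j. \tag{2}
$$

**Lemma 4.** *Given $u$ with at most $bT$ columns and positive numbers $\hat G_t$, the procedure $\mathrm{Sample}(u,\hat G)$ uses $\tilde O(n)$ operations and returns a sparse array of counts. Suppose that $\hat G_t\ge G_t(u)$ for all $t$. Then the law of the array is within total variation distance $2/(T\log n)$ of independent variables*

$$
N_{tj}\sim\mathrm{Poisson}\big(b\,\kappa(D_{tj}(u))/\hat G_t\big). \tag{3}
$$

The operation counts in both lemmas hold on every execution.

### 4.2 Convergence analysis

**Theorem 4.** *Algorithm 1 always has $\mathcal E(u^T)\le1$. With probability at least $1-3/\log n$, every configuration $u'$ satisfies*

$$S(u^T)\le S(u')+274\,d\log n\cdot\mathcal E(u')+1 .$$

**Remark 1.** The gradient estimator is biased, as in [1], because it uses $\hat G_t$ in place of $G_t$. We never make this bias small. It is enough that $G_t\le\hat G_t$ in every round and that, for each $t$, $\hat G_t\le4G_t$ in all but a $1/\log n$ fraction of the rounds.

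## 5 Hardness for the Student kernel

We reduce from the gap version of three-dimensional matching (Fact A.3), whose gap is $\varepsilon_0$. Set

$$\theta=\varepsilon_0/72,\qquad\delta=\theta\varepsilon_0/6,\qquad\epsilon=\delta/20 .$$

Take an instance with $3N$ elements, where $N$ is large, and put $m=N^{\lceil8/\delta\rceil}$.

**Points.** Each element $e$ has $m^2$ points $(e,\alpha_1,\alpha_2)$ with $\alpha_1,\alpha_2\in\mathbb Z_m$. Thus $n=3Nm^2$. A point has three *slots*, with labels $\alpha_1$, $\alpha_2$ and $\alpha_1+\alpha_2$. Any two labels can be prescribed freely, and together they determine a point of $e$. Assign distinct slots of $e$ to the at most three triples that contain $e$.

**Groups.** For a triple $\tau$ and $a\in\mathbb Z_m$, the *group* $(\tau,a)$ consists of the points of the elements of $\tau$ that have label $a$ in the slot assigned to $\tau$. It has $3m$ points, and two distinct groups share at most two points. For each unused slot of $e$, add a *dummy set* consisting of all $m^2$ points of $e$. Each point now lies in exactly three sets, counted with multiplicity.

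**Affinities.** On each group and each dummy set, place a $\Delta$-regular graph whose nontrivial eigenvalues are at most $\epsilon\Delta$ in absolute value. Fact A.4 provides these graphs for a constant even $\Delta$. Let $P$ be the sum of their adjacency matrices divided by $3\Delta$.

A *random edge* $(t,i)$ has $t$ uniform and $i\sim p_{\cdot|t}$. For a partition of the points into pieces, let $\pi$ be the probability that a random edge lies within a piece.

**Lemma 5.** *(a) If all pieces have size at most $\epsilon m$, then $\pi\le2\epsilon$.*

*(b) If all pieces have size at most $\epsilon^3m^2$, and every matching has at most $(1-\varepsilon_0)N$ triples, then $\pi\le\frac13-\delta+3\epsilon$.*

In contrast, the groups of a perfect matching form a partition into pieces of size $3m$ with $\pi\ge1/3$. The gap $\delta$ persists over all scales between $m$ and $m^2$, and the t-SNE loss adds it up over these scales.

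## 6 Bound analysis

### 6.1 Bounds for the relaxation

**Proof of Lemma 1:** Part (a) follows from $1+D/\lambda\ge(1+D)/\lambda$.

For (b), note that $\log\kappa$ is convex, and that log-sum-exp is convex and increasing. Hence $\log\sum_j\kappa(D_j)$ is convex in $(D_j)_j$. Apply the gradient inequality at $D_j=D_{tj}(u)$, use $\kappa'(D)=-\frac d2\kappa(D)/(1+D)$, and bound $D_{tj}(u')-D_{tj}(u)$ by $D_{tj}(u')$.

For (c), let $x=u\Gamma/\sqrt2$. Then $D_{tj}(x)$ is distributed as $D_{tj}(u)\chi_d^2/2$. Therefore $\mathbb ED_{tj}(x)=\frac d2D_{tj}(u)$ and $\mathbb Ee^{-D_{tj}(x)}=\kappa(D_{tj}(u))$. Jensen's inequality completes the proof. ∎

**Proof of Lemma 2:** For $d=1$, let $\phi(z)$ be the length of $(-\infty,z]\cap\bigcup_{y\in Y}[y,y+1)$. This map is $1$-Lipschitz, takes values in $[0,n]$, and sends $Y$ to distinct integers. The intervals $(x_t-r_t,x_t)$ and $(x_t,x_t+r_t)$ contain no $x_j$, so each meets at most two of the cells $[y,y+1)$. Hence $\omega_t\le2$, and all three properties hold.

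Now let $d\ge2$.

*Step 1: weights.* Consider the half-open dyadic cubes $Q$ of side $s=s(Q)\in\{\frac18,\frac14,\frac12,\dots\}$. Write $3Q$ for the concentric half-open cube of side $3s$. For a cube, $|Q|$ denotes the number of points of $Y$ in it.

Call two cubes of the same side $s$ *partners* if the $\ell_\infty$ distance between their centers lies in $[5s,10s]$. A cube has at most $21^d$ partners. Moreover,

$$\text{distinct }y,y'\in Y\text{ lie in partner cubes of a side }s\text{ with }5s\le\|y-y'\|_\infty. \tag{4}$$

To see this, choose $s$ with $5s\le\|y-y'\|_\infty<10s$. The distance between the centers is a multiple of $s$ and differs from $\|y-y'\|_\infty$ by less than $s$.

Define the nonnegative integers $w_Q=\sum_{Q'\text{ partner of }Q}\min(|Q|,|Q'|)$. Since $Y\subset\mathbb Z^d$,

$$w_Q\le C\min(s(Q)^d,n). \tag{5}$$

We claim that

$$\sum_Qw_Q\le Cn\log n. \tag{6}$$

For each pair of partners, name the cubes so that $|3Q|\le|3Q'|$, and charge one unit to each point of $Y\cap Q$. The total charge is at least $\frac12\sum_Qw_Q$.

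Let $\beta(y,s)$ count the points of $Y$ within $\ell_\infty$ distance $s$ of $y$. Suppose that $y$ is charged at side $s$. Then $\beta(y,s)\le|3Q|$. The cubes $3Q$ and $3Q'$ are disjoint and lie within distance $12s$ of $y$, so $\beta(y,16s)\ge2\beta(y,s)$.

The product of the ratios $\beta(y,16s)/\beta(y,s)$ over all $s$ telescopes to at most $n^4$. Hence $y$ is charged at no more than $4\log_2n$ sides, and at most $21^d$ times at each. This proves (6). In particular, only finitely many weights are nonzero.

*Step 2: the map and property (i).* Put

$$\psi_Q(z)=\max\Big(0,\,1-\frac{\operatorname{dist}_\infty(z,Q)}{s(Q)}\Big),\qquad\phi(z)=\big(w_Q^{1/d}\psi_Q(z)\big)_Q.$$

The function $\psi_Q$ equals $1$ on $Q$, vanishes outside $3Q$, and is $1/s(Q)$-Lipschitz. Since $w_Q^{2/d}\le w_Q$, the bound on $\|\phi\|$ follows from (6). A point lies in $3Q$ for $3^d$ cubes of each side, so (5) gives

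$$\|\phi(z)-\phi(z')\|^2\le C\|z-z'\|^2\sum_s\min(1,n^{2/d}/s^2)\le C\log n\,\|z-z'\|^2 .$$

*Step 3: property (ii).* Let $B_t$ be the closed ball of radius $r_t$ about $x_t$. Put $\alpha_{tQ}=\min(1,r_t/s(Q))$ if $B_t$ meets $3Q$, and $\alpha_{tQ}=0$ otherwise. Then $\omega_t^2\le\sum_Qw_Q^{2/d}\alpha_{tQ}^2$.

No point $z$ is interior to more than $3^d$ of the balls. Indeed, if $z$ is interior to both $B_t$ and $B_j$, then

$$\|x_t-x_j\|\ge\max(r_t,r_j)>\max(\|x_t-z\|,\|x_j-z\|).$$

So the directions from $z$ to $x_t$ and to $x_j$ make an angle greater than $60^\circ$. By volume, there are at most $3^d$ such directions.

If $\alpha_{tQ}>0$, shrink $B_t$ toward a point of $B_t\cap3Q$ until its radius is $\alpha_{tQ}s(Q)$. The smaller ball lies in $B_t$ and in the cube of side $7s(Q)$ concentric with $Q$. Comparing volumes gives

$$\sum_t\alpha_{tQ}^d\le C\qquad\text{for every }Q. \tag{7}$$

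We bound a term $w^{2/d}\alpha^2$ in three cases.

- If $\alpha=1$, the term is at most $w\alpha^d$.
- If $\alpha<1/n$, it is at most $w/n^2$.
- If $1/n\le\alpha<1$, it is at most $1+w\alpha^d$, because $d\ge2$. This case requires $r_t<s(Q)\le nr_t$. For a fixed $t$, it therefore occurs for at most $C$ cubes at each of $O(\log n)$ sides.

Summing, and using (6) and (7), we get

$$\sum_t\omega_t^2\le Cn\log n+\sum_Qw_Q\Big(\frac1n+\sum_t\alpha_{tQ}^d\Big)\le Cn\log n .$$

*Step 4: property (iii).* Let $A\subseteq Y$ have $a\ge2$ points and $\ell_\infty$ diameter $L$. Let $a_Q$ be the number of points of $A$ in $Q$. Sum over the ordered pairs of partners with $5s\le L$. By (4),

$$a(a-1)\le\sum_{(Q,Q')}a_Qa_{Q'}\le\sum_{(Q,Q')}(a_Q+a_{Q'})\min(|Q|,|Q'|)=2\sum_{y\in A}\ \sum_{Q\ni y,\ 5s(Q)\le L}w_Q .$$

So for some $y\in A$ the last inner sum is at least $(a-1)/2$. Choose $y'\in A$ with $\|y-y'\|_\infty\ge L/2$. Every cube in that sum has $\psi_Q(y)=1$ and $\psi_Q(y')=0$. Since $w\mapsto w^{2/d}$ is subadditive,

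$$\|\phi(y)-\phi(y')\|^2\ge\big((a-1)/2\big)^{2/d}.$$

If $\phi(A)$ lies in a ball of radius $\varrho$, it follows that $a\le1+2(2\varrho)^d$. ∎

### 6.2 Bounds for the estimators

**Proof of Lemma 3:** The definition of $\Lambda$ gives a factorization $\Lambda=B^{\mathsf T}B$ with $\mathrm{nnz}(B)=O(\mathrm{nnz}(P))$. Draw a standard Gaussian matrix $\Xi$ with $b$ columns, and consider

$$V=\exp(\Lambda^{-1}W/2)\,\Lambda^{-1}B^{\mathsf T}\Xi=\Lambda^{-1/2}e^{M/2}\Xi',\qquad\Xi'=\Lambda^{-1/2}B^{\mathsf T}\Xi .$$

The matrix $\Xi'$ is again standard Gaussian. For a fixed vector $g$, the quantity $\|g^{\mathsf T}\Xi'\|^2$ lies in $[\frac b2\|g\|^2,2b\|g\|^2]$ except with probability $2e^{-b/16}$. Apply this to the vectors $e^{M/2}a_{tj}$, $e^{M/2}\mathbf e_t$ and $\mathbf e_t$. With probability at least $1-n^{-3}$,

$$D_{tj}(V)\ge\tfrac b2\,a_{tj}^{\mathsf T}e^Ma_{tj}\ \text{ for all }t,j,\qquad\mathcal E(V)\le2b\operatorname{tr}e^M,\qquad\|\Xi'\|_F^2\le2bn .$$

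Compute an approximation $\tilde V$ from the Taylor polynomial of degree $J$. Generate each term from the previous one, and apply $\Lambda^{-1}$ by Fact A.2 with relative error $\eta$. In the norm $\sqrt{\mathcal E}$, the operator $\Lambda^{-1}W/2$ has norm $\|M\|/2\le\mu:=42\log n$. Therefore

$$\sqrt{\mathcal E(\tilde V-V)}\le\Big(\sum_{j>J}\frac{\mu^j}{j!}+\big((1+\eta)^{J+1}-1\big)e^{\mu}\Big)\|\Xi'\|_F\le\frac{\sqrt b}{10}$$

for suitable $J=O(\log n)$ and $\eta=n^{-O(1)}$, both fixed in advance. All the solves succeed except with probability $n^{-3}$.

We have $D_{tj}(\tilde V-V)\le\|a_{tj}\|^2\mathcal E(\tilde V-V)$ and $e^M\succeq I$. The triangle inequality gives

$$D_{tj}(\tilde V)\ge\big(2^{-1/2}-0.1\big)^2\,b\,a_{tj}^{\mathsf T}e^Ma_{tj},\qquad\mathcal E(\tilde V)\le\big(2^{1/2}+0.1\big)^2\,b\operatorname{tr}e^M .$$

The ratio of the two constants exceeds $1/8$. The procedure returns $v=\tilde V/\sqrt{T\mathcal E(\tilde V)}$, or $v=0$ if $\tilde V=0$. ∎

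**Proof of Lemma 4:** For each scale $s\in\{1,2,4,\dots,2^{\lceil\log_2n\rceil}\}$, draw $L=\lceil C\log n\rceil$ independent hash functions

$$h(z)=\big(\lfloor\langle g_i,z\rangle/s+\vartheta_i\rfloor\big)_{i=1}^{d+1},$$

with $g_i$ standard Gaussian and $\vartheta_i$ uniform on $[0,1]$. Two points at distance $r$ collide with probability $\chi(r/s)^{d+1}$, where $\chi(y)=\mathbb E\max(0,1-y|g|)$ for $g\sim N(0,1)$. We have $\chi(y)\le\min(1,1/y)$, and $\chi(y)\ge1/5$ for $y\le1$. Put $C_1=10^{d+1}$ and

$$\hat K_{tj}=\frac1n+\frac{C_1}L\sum_s\ \sum_{h\text{ of scale }s}s^{-d}\,\mathbf 1[h(u_t)=h(u_j)] .$$

Let $r=\|u_t-u_j\|$. If $r\ge n$, then $\kappa(r^2)\le1/n\le\hat K_{tj}$. Otherwise the smallest scale $s\ge r$ has $s^{-d}\ge2^{-d}\kappa(r^2)$. By the Chernoff bound, at least $5^{-(d+1)}L/2$ functions of that scale give a collision, except with probability $n^{-4}$. So with probability at least $1-n^{-2}$,

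$$\hat K_{tj}\ge\kappa(D_{tj}(u))\qquad\text{for all }t,j. \tag{8}$$

In the other direction,

$$\mathbb E\hat K_{tj}\le\frac1n+C_1\sum_ss^{-d}\min(1,s/r)^{d+1}\le\frac1n+C\kappa(r^2).$$

Hence $\mathbb E\sum_j\hat K_{tj}\le CG_t(u)$.

Sort the points into buckets for each $h$. For each $t$ and each $h$, propose a Poisson number of uniform elements $j$ of the bucket of $t$. The mean is $bC_1s^{-d}/(L\hat G_t)$ times the size of the bucket. Also propose $\mathrm{Poisson}(b/\hat G_t)$ uniform elements of $[n]$. Given the hash functions, the numbers of proposals of the pairs $(t,j)$ are independent Poisson variables with means $b\hat K_{tj}/\hat G_t$.

Accept each proposal with probability $\min(1,\kappa(D_{tj}(u))/\hat K_{tj})$, which costs $\tilde O(1)$ operations. Whenever (8) holds, the accepted counts have exactly the law (3).

If $\hat G_t\ge G_t(u)$ for all $t$, the expected number of proposals is at most $Cbn$. The procedure returns the zero array if their number exceeds $CbnT\log n$. By Markov's inequality, this has probability at most $1/(T\log n)$. ∎

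### 6.3 The bound for partitions

**Proof of Lemma 5:** For a group or dummy set $g$ and a piece $U$, put $\sigma_{gU}=|g\cap U|/|g|$. By the eigenvalue bound, at most a fraction $\sigma_{gU}^2+\epsilon\sigma_{gU}$ of the edges of $g$ lie within $U$. Since $\sum_g|g|=3n$,

$$\pi\le\epsilon+\frac1{3n}\sum_{g,U}|g\cap U|\,\sigma_{gU}.$$

Call $(g,U)$ *heavy* if $\sigma_{gU}>\epsilon$. The other pairs contribute at most $\epsilon$ to the right side. In case (a) no pair is heavy, so $\pi\le2\epsilon$.

In case (b), no dummy set belongs to a heavy pair. Call a point *shared* if it lies in at least two groups that are heavy with its piece. A piece $U$ is heavy with at most $3|U|/(3\epsilon m)$ groups, and two groups have at most two common points. So $U$ contains at most $|U|^2/(\epsilon m)^2\le\epsilon|U|$ shared points. It follows that

$$\sum_{\text{heavy}}|g\cap U|\le(1+2\epsilon)n.$$

Call a group *intact* if $\sigma_{gU}\ge1-\theta$ for some piece $U$, its *main piece*. Let $I$ be the number of intact groups. Then

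$$\pi\le2\epsilon+\frac{(1-\theta)(1+2\epsilon)n+3m\theta I}{3n}. \tag{9}$$

A point in two intact groups is either shared or outside the main piece of one of them. So there are at most $(\epsilon+3\theta)n\le4\theta n$ such points.

Let $y_\tau$ be the fraction of the $m$ groups of the triple $\tau$ that are intact. If two triples $\tau,\tau'$ contain $e$, then exactly $y_\tau y_{\tau'}m^2$ points of $e$ lie in intact groups of both. A point is counted for at most three pairs of triples. Summing over unordered pairs of intersecting triples, we get

$$\sum y_\tau y_{\tau'}\le12\theta n/m^2=\varepsilon_0N/2 .$$

Select each triple independently with probability $y_\tau$, and delete one triple from each selected intersecting pair. This leaves a matching of expected size at least $\sum_\tau y_\tau-\varepsilon_0N/2$. Hence $I=m\sum_\tau y_\tau\le(1-\varepsilon_0/2)Nm$. Substituting in (9) gives $\pi\le\frac13-\theta\varepsilon_0/6+3\epsilon$. ∎

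## 7 Proof of convergence and complexity analyses

### 7.1 Value of the relaxation

**Proof of Theorem 3:** The lower bound follows from Lemma 1(c). For the upper bound, fix any $x$, and take $r_t$, $Y$ and $\phi$ from Lemma 2. Define

$$\xi_t=\sum_ip_{i|t}\big(D_{ti}(x)-r_t^2\big)\ge0,\qquad c_t=\sum_{j\ne t}e^{r_t^2-D_{tj}(x)}\ge1,\qquad\bar\xi=\frac1n\sum_t\xi_t .$$

The terms $r_t^2$ cancel, so

$$\ell(x)=\bar\xi+\frac1n\sum_t\log c_t. \tag{10}$$

Let $y_t=\lfloor x_t\rfloor$ and $u_t=\phi(y_t)$.

*Energy.* For $i\ne t$, let $z$ be the point of the segment $[x_t,x_i]$ at distance $r_t$ from $x_t$. Then $\|z-x_i\|^2\le D_{ti}(x)-r_t^2$. Follow the path $y_t,x_t,z,x_i,y_i$, and use Lemma 2(i) on every step but the second. This gives

$$D_{ti}(u)\le4\omega_t^2+C\log n\,\big(1+D_{ti}(x)-r_t^2\big).$$

Also $n^{-3}\sum_t\|u_t\|^2\le C$. By Lemma 2(ii),

$$\mathcal E(u)\le\lambda:=C(1+\bar\xi)\log n.$$

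*Repulsion.* Put $K(y,y')=\kappa(\|\phi(y)-\phi(y')\|^2)$. Fix $y'\in Y$, and order $Y$ by the distance of $\phi(y)$ from $\phi(y')$. By Lemma 2(iii), the $j$-th point has $K(y,y')\le C/(j-1)$ for $j\ge2$. Hence $\sum_{y\in Y}K(y,y')\le C\log n$.

Let $n_y=\#\{t:y_t=y\}$. By Jensen's inequality,

$$
\begin{aligned}
S(u)-\frac1n\sum_t\log n_{y_t}&=\sum_y\frac{n_y}n\log\frac{\sum_{y'}n_{y'}K(y,y')}{n_y}\\
&\le\log\Big(\frac1n\sum_{y'}n_{y'}\sum_yK(y,y')\Big)\le\log\log n+C .
\end{aligned}
$$

Points in one unit cell have squared distance at most $d$. So $n_{y_t}\le1+e^dc_t\le2e^dc_t$, and (10) gives

$$S(u)\le\ell(x)-\bar\xi+\log\log n+C .$$

*Scaling.* The configuration $u/\sqrt\lambda$ has energy at most $1$. By Lemma 1(a) and the bound $\frac d2\log(1+\bar\xi)\le\bar\xi+C$,

$$S^*\le\ell(x)+\big(1+\tfrac d2\big)\log\log n+C .$$

Take the infimum over $x$. ∎

### 7.2 Convergence of the stochastic composition method

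**Proof of Theorem 4:** Energy adds over blocks of columns, so $\mathcal E(u^T)\le1$.

We first analyze the *ideal run*, in which the counts have exactly the law (3). Write $D^k_{tj}=D_{tj}(u^k)$ and $G_t^k=G_t(u^k)$, so that $G^0_t=n$. Put

$$M_k=\Lambda^{-1/2}W_k\Lambda^{-1/2},\qquad\rho_k=\frac{e^{M_{k-1}}}{\operatorname{tr}e^{M_{k-1}}},\qquad X^k_{tj}=\frac{a_{tj}a_{tj}^{\mathsf T}}{nbT(1+D^k_{tj})}.$$

Then $M_k-M_{k-1}=\sum_{t,j}N^k_{tj}X^k_{tj}$. Let $\mathbb E_k$ denote expectation given everything that precedes the sampling in round $k$. The conditional mean of this increment is

$$R_k=\frac1{nT}\sum_{t,j}\frac{\kappa(D^k_{tj})}{\hat G^k_t\,(1+D^k_{tj})}\,a_{tj}a_{tj}^{\mathsf T}.$$

*Step 1: the estimates of the inner function.* The count $\sum_jN^k_{tj}$ is Poisson with mean $bG^k_t/\hat G^k_t$. By the Chernoff bound, except with probability $nTe^{-b/24}\le n^{-2}$, the following two statements hold for all $k$ and $t$.

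- If $G^k_t\ge\frac34\hat G^k_t$, the estimate is not decreased in round $k$.
- If $G^k_t\le\frac14\hat G^k_t$, the estimate is decreased. In this case we say that $t$ *lags* in round $k$.

Call this event $\mathcal A$. Since $G_t^k$ is nonincreasing in $k$ and $\gamma\le1/3$, induction shows that on $\mathcal A$

$$\hat G^k_t\ge G^{k-1}_t\ge1\qquad(1\le k\le T+1). \tag{11}$$

So each $t$ lags in at most $\log(16n^2)/\log(1+\gamma)\le T/\log n$ rounds.

*Step 2: regular rounds.* Call round $k$ *regular* if (11) holds for this $k$ and all $t$, the block $v^k$ satisfies (2), and $\|R_k\|\le1$. Regularity is decided before the sampling in that round. Let $k^*\le T$ be the number of consecutive regular rounds at the start of the run.

If $v^1$ satisfies (2), then $D^k_{tj}\ge\|a_{tj}\|^2/(8Tn)$ for all $k\ge1$, because $M_0=0$. Hence

$$\|X^k_{tj}\|\le\frac8b\le1,\qquad\|R_1\|\le n^2\cdot\frac b{16n^2}\cdot\frac8b=\frac12 . \tag{12}$$

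Distances never decrease, and $\hat G^{k+1}_t\ge\hat G^k_t/(1+\gamma)$. Thus $R_{k+1}\preceq(1+\gamma)R_k$ in every round. Summing these inequalities gives

$$R_{k+1}\preceq R_1+\gamma\sum_{l\le k}R_l . \tag{13}$$

In a regular round,

$$
\begin{aligned}
\langle\rho_k,R_k\rangle&\overset{①}{\le}\frac8n\sum_{t,j}\frac{\kappa(D^k_{tj})\,(D^k_{tj}-D^{k-1}_{tj})}{\hat G^k_t\,(1+D^k_{tj})}\\
&\overset{②}{\le}\frac{16}{dn}\sum_t\frac{G^{k-1}_t-G^k_t}{\hat G^k_t}\ \overset{③}{\le}\ 16\big(S(u^{k-1})-S(u^k)\big).
\end{aligned}
$$

Here ① is (2), ② is the convexity of $\kappa$, and ③ uses (11) and $1-y\le-\log y$. Therefore

$$\sum_{k\le k^*}\langle\rho_k,R_k\rangle\le16\log n . \tag{14}$$

*Step 3: two supermartingales.* Let $N$ be Poisson with mean $\mu$, let $0\preceq X\preceq I$, and let $\zeta\in\mathbb R$. Then

$$\log\mathbb Ee^{\zeta NX}=\mu(e^{\zeta X}-I)\preceq\mu(e^\zeta-1)X.$$

Suppose that $k\le k^*$, and let $A$ be a symmetric matrix known before the sampling in round $k$. By (12) and Fact A.1,

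$$\mathbb E_k\operatorname{tr}\exp\big(A+\zeta(M_k-M_{k-1})\big)\le\operatorname{tr}\exp\big(A+(e^\zeta-1)R_k\big). \tag{15}$$

Define

$$\Phi_k=\operatorname{tr}e^{M_k}\cdot\exp\Big(-5\sum_{l\le k}\langle\rho_l,R_l\rangle\Big),\qquad\Psi_k=\operatorname{tr}\exp\Big((1-e^{-1})\sum_{l\le k}R_l-M_k\Big).$$

Taking $\zeta=-1$ in (15) gives $\mathbb E_k\Psi_k\le\Psi_{k-1}$. For $\Phi_k$, take $\zeta=1$ and $A=M_{k-1}$. The Golden–Thompson inequality and the bound $e^{(e-1)R_k}\preceq I+5R_k$ give

$$\mathbb E_k\operatorname{tr}e^{M_k}\le\operatorname{tr}e^{M_{k-1}}\cdot\big(1+5\langle\rho_k,R_k\rangle\big).$$

So $\mathbb E_k\Phi_k\le\Phi_{k-1}$.

Both processes, stopped at $k^*$, are nonnegative supermartingales that start at $n$. By the maximal inequality, both stay below $n^3$ except with probability $2n^{-2}$. Call this event $\mathcal B$. On $\mathcal B$, the bound (14) implies that for all $k\le k^*$,

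$$\|M_k\|\le83\log n,\qquad\Big\|\sum_{l\le k}R_l\Big\|\le\frac{86\log n}{1-e^{-1}}\le137\log n . \tag{16}$$

*Step 4: every round is regular.* Let $\mathcal C$ be the event that (2) holds in every call of Block whose input has $\|M\|\le83\log n$. By Lemma 3, it fails with probability at most $Tn^{-2}$.

On $\mathcal A\cap\mathcal B\cap\mathcal C$, round $1$ is regular by (12). Suppose that rounds $1,\dots,k$ are regular and $k<T$. Then (11) holds in round $k+1$, and so does (2), by (16). By (12), (13) and (16),

$$\|R_{k+1}\|\le\frac12+\frac{137}{300}<1.$$

So round $k+1$ is regular. Hence $k^*=T$.

*Step 5: comparison with $u'$.* Put $\rho'=\Lambda^{1/2}u'u'^{\mathsf T}\Lambda^{1/2}$. Then $\operatorname{tr}\rho'=\mathcal E(u')$ and $a_{tj}^{\mathsf T}\rho'a_{tj}=D_{tj}(u')$.

If $t$ does not lag in round $k$, apply Lemma 1(b) with $1/G^k_t\le4/\hat G^k_t$. If $t$ lags, use $\log G^k_t-\log G_t(u')\le\log n$. This gives

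$$S(u^k)-S(u')\le2dT\langle R_k,\rho'\rangle+\frac{\log n}n\,\#\{t:t\text{ lags in round }k\}.$$

Average over $k$, and use $S(u^T)\le S(u^k)$, the bound (16) and Step 1. We obtain

$$S(u^T)-S(u')\le2d\Big\langle\sum_kR_k,\rho'\Big\rangle+1\le274\,d\log n\cdot\mathcal E(u')+1 .$$

*Step 6: the actual run.* Couple the actual and ideal runs round by round. As long as they agree and (11) holds, Lemma 4 lets them agree in the next sample except with probability $2/(T\log n)$. The total failure probability is at most $2/\log n+(T+3)n^{-2}\le3/\log n$. ∎

**Proof of Theorem 1:** Apply Theorem 4 with $u'=u/\sqrt{\log n}$, where $u$ ranges over the configurations with $\mathcal E(u)\le1$. By Lemma 1(a), with probability at least $1-3/\log n$,

$$S(u^T)\le S^*+\tfrac d2\log\log n+274d+1 .$$

In all cases $S(u^T)\le\log n$, so failure adds at most $3$ to the expectation. Lemma 1(c) and Theorem 3 give

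$$\mathbb E\,\ell(x)\le\tfrac d2+\mathbb ES(u^T)\le\ell^*+(d+1)\log\log n+C .$$

Subtract $H$ from both sides.

There are $O(\log^3n)$ rounds. By Lemma 4, each adds $\tilde O(n)$ entries to $W$. By Lemmas 3 and 4, each round then costs $\tilde O(\mathrm{nnz}(P)+n)$ operations, and $\mathrm{nnz}(P)\ge n$. ∎

### 7.3 Hardness

**Proof of Theorem 2:** The matrix $P$ of Section 5 is symmetric, has at most $\Delta_0=3\Delta$ nonzero entries per row, and can be built in polynomial time. Expectations below are over a random edge $(t,i)$.

*A perfect matching exists.* The $Nm$ groups of its triples partition the points and carry one third of the edges. Place each of these groups on distinct points of a square block of $\mathbb Z^2$ of side $\lceil\sqrt{3m}\rceil$. Arrange the blocks in a square array.

Squared distances are $O(m)$ within a block and $O(n)$ overall. Every $t$ has $\sum_j(1+D_{tj})^{-1}=O(\log n)$. Since $\log N\le\frac\delta8\log m$, for large $N$ we have

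$$
\begin{aligned}
f_{\rm joint}(x)+H&=\mathbb E\log(1+D_{ti})+\log\Big(\frac1n\sum_{t\ne j}(1+D_{tj})^{-1}\Big)\\
&\le\tfrac13\log m+\tfrac23\log n+\log\log n+O(1)\le\big(\tfrac53+\tfrac\delta8\big)\log m .
\end{aligned}\tag{17}
$$

*Every matching has at most $(1-\varepsilon_0)N$ triples.* Take any planar embedding. By continuity, we may assume that all pairwise distances are distinct and nonzero. Let $\mathrm{rank}(t,i)$ be the number of $j\ne t$ with $D_{tj}\le D_{ti}$. The kernel is decreasing, so $q_{i|t}\le1/\mathrm{rank}(t,i)$. Hence

$$f_{\rm row}(x)+H\ge\mathbb E\log\mathrm{rank}(t,i)=\int_1^\infty\Pr[\mathrm{rank}(t,i)>K]\,\frac{dK}K .$$

Fix $K\ge1$. Apply Fact A.5 recursively to the $\lfloor K\rfloor$-nearest-neighbor graph, until all components have at most $K'$ vertices. Splitting a component of size $n'$ removes $O(\sqrt{K/n'})$ vertices per vertex of the component. The sizes fall geometrically, so $O(n\sqrt{K/K'})$ vertices are removed in total. For a suitable absolute constant $C_2\ge 1$ and $K'=C_2K/\epsilon^2$, this is at most $\epsilon n$.

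Partition the points into the remaining components and the removed singletons. A random edge touches a removed vertex with probability at most $2\epsilon$, because $P$ is symmetric. Every other edge of rank at most $K$ lies within a piece. So

$$\Pr[\mathrm{rank}(t,i)\le K]\le\pi+2\epsilon.$$

Put $c_1=\epsilon^5/C_2$. By Lemma 5, this probability is at most $4\epsilon$ for $K\le c_1m$, and at most $\frac13-\delta+5\epsilon$ for $K\le c_1m^2$. Since $9\epsilon<\delta/2$, for large $N$ we get

$$f_{\rm row}(x)+H\ge(1-4\epsilon)\log(c_1m)+\big(\tfrac23+\delta-5\epsilon\big)\log m\ge\big(\tfrac53+\tfrac{3\delta}8\big)\log m . \tag{18}$$

As $n\le m^3$, the bounds (17) and (18) differ by at least $\frac\delta{12}\log n$. Let $\alpha$ be a rational number that exceeds $(\frac53+\frac\delta8)\log m-H$ by at most $1$, and take $c=\delta/13$. ∎

**Remark 2.** The same gap occurs for untruncated Gaussian affinities. Replace each off-diagonal entry of $P$ by $p'_{i|t}=(1-\frac1n)p_{i|t}+\frac1{n(n-1)}$. This changes the bounds (17) and (18) by $o(1)$. For a large number $A$, there are points $z_t\in\mathbb R^{n-1}$ with $\|z_t-z_i\|^2=A-\log p'_{i|t}$, since these distances are close to those of a regular simplex. The Gaussian affinities of these points, with $2\sigma^2=1$, are exactly $p'_{i|t}$.

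## 8 Conclusions

The SNE composition problem can be solved globally, on every input, up to an additive error $O(\log\log n)$ and in nearly linear time. With the Student kernel, an error of order $\log n$ is unavoidable in polynomial time unless $\mathrm P=\mathrm{NP}$.

The results are asymptotic. We have not optimized the constants or the logarithmic factors, and we report no experiments. We prove no lower bound for SNE itself, so it remains open whether its error can be made constant in polynomial time.

## Appendix A. Cited results

**Fact A.1** (Lieb's theorem in the form of [23, Corollary 3.3], iterated). For a fixed symmetric matrix $A$ and independent random symmetric matrices $X_i$ with finite exponential moments,

$$\mathbb E\operatorname{tr}\exp\Big(A+\sum_iX_i\Big)\le\operatorname{tr}\exp\Big(A+\sum_i\log\mathbb Ee^{X_i}\Big).$$

We also use that $\operatorname{tr}\exp$ is monotone in the semidefinite order, and the Golden–Thompson inequality $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$.

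**Fact A.2** (Spielman and Teng [24]). Let $\Lambda$ be an $n\times n$ symmetric, positive definite, diagonally dominant matrix. Given $y$, one can compute $\tilde y$ with $\|\tilde y-\Lambda^{-1}y\|_\Lambda\le\eta\|\Lambda^{-1}y\|_\Lambda$, with constant probability, in $\tilde O(\mathrm{nnz}(\Lambda)\log(1/\eta))$ operations.

Our $\Lambda$ has condition number $O(n^3)$. So we can make $O(\log n)$ runs at polynomially smaller error and keep the one with the smallest residual. This lowers the failure probability to any fixed inverse power of $n$.

**Fact A.3** (Petrank [25]). Consider families of triples over three disjoint classes of $N$ elements each, where a triple has one element in each class and every element lies in at most three triples. There is $\varepsilon_0\in(0,1)$ such that it is NP-hard to distinguish families with a perfect matching from families in which every matching has at most $(1-\varepsilon_0)N$ triples.

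**Fact A.4** (Alon [26, Theorem 1.3]). For each fixed even $\Delta\ge4$ and every sufficiently large $n'$, one can construct in deterministic polynomial time a $\Delta$-regular graph on $n'$ vertices whose nontrivial eigenvalues have absolute value at most $2\sqrt{\Delta-1}+1$.

**Fact A.5** (Miller, Teng, Thurston and Vavasis [27]). The $K$-nearest-neighbor graph of distinct points in the plane is a subgraph of the intersection graph of an $O(K)$-ply system of disks. By the separator theorem for such systems, every subgraph with $n'$ vertices has a set of $O(\sqrt{Kn'})$ vertices whose removal leaves components of size at most $3n'/4$.
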